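# From Frobenius to Spectral: Exactly When Growing Newton–Schulz Depth Restores Muon's Implicit Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu, Mansouri and Zhu (2026) showed that Muon with a positive stabilizer and a fixed number of Newton–Schulz iterations selects the Frobenius max-margin classifier, and that one logarithmically growing iteration count restores the spectral margin. We characterize all nondecreasing schedules that guarantee either behavior. One sequence, computed from the stepsizes and iteration counts alone, decides both cases. Muon has the Frobenius bias on all separable data if and only if this sequence tends to infinity in density. For the cubic polynomial, it has the spectral bias on all separable data if and only if the sequence tends to zero in density.

Consequently, fewer iterations can make Muon more spectral. With harmonic stepsizes, about $\sqrt{\log t}$ iterations give the Frobenius bias, and rounding that count *down* to a power of two gives the spectral bias. The least growth that permits spectral recovery is exactly $\omega(\log\log t)$. The criterion allows momentum and extends to smooth homogeneous networks whose normalized margin stays bounded away from zero. On such networks of degree at least two, every schedule $\lceil c\log(t+2)\rceil$ leads back to the Frobenius bias.

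## 1 Introduction

On separable data, the direction in which the weights diverge depends on the optimizer. Gradient descent maximizes the Frobenius margin (Soudry et al., 2018). Muon (Jordan et al., 2024) with exact orthogonalization maximizes the spectral margin (Fan et al., 2025).

Implementations of Muon divide the momentum by its norm plus a stabilizer $\varepsilon>0$ and then apply $K$ Newton–Schulz iterations. We call $K$ the *depth*. Wu et al. (2026) proved that at fixed depth this update eventually behaves like gradient descent. They also recovered the spectral margin with the cubic polynomial, stepsizes $\eta_0/(t+1)$ for small $\eta_0$, and depth $K_t=\lceil 2\log(t+2)/\log(3/2)\rceil$.

That argument makes every late update an accurate polar factor. It leaves open whether logarithmic growth is needed, and what slower or less regular growth does. We therefore ask:

> *Which depth schedules give Muon the spectral bias, and which leave it with the Frobenius bias?*

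The answer depends on how the depth grows, and not only on how large it is. What matters is the total stepsize spent at each depth, discounted geometrically as the depth moves on. Our contributions are the following.

- We give necessary and sufficient conditions for each bias in linear classification, with logistic or exponential loss and with momentum. The Frobenius condition also covers Muon's quintic polynomial (Section 3).
- We determine the slowest growth compatible with spectral recovery. With harmonic stepsizes it is $\omega(\log\log t)$, and any schedule that grows this fast becomes spectral when rounded down to a power of two (Section 3).
- We find the sharp constant for logarithmic schedules, and we extend both conditions to homogeneous networks. On networks of degree $q$, the critical smooth schedule is $\log^q t$ (Section 4).

## 2 Preliminary

### 2.1 Notation

A parameter $\theta=(W^{(1)},\dots,W^{(J)})$ is a list of matrices. Its Euclidean norm is $\|\theta\|_{\rm F}$, and $\|\theta\|_{\rm op}=\max_l\|W^{(l)}\|_{\rm op}$. The dual of the latter is $\|\cdot\|_*$, the sum of the nuclear norms. When $\|\cdot\|$ is one of the two primal norms, $\|\cdot\|'$ denotes its dual.

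For an odd polynomial $p$, the map $\mathcal P_K$ applies the $K$-fold composition $p^{\circ K}$ to the singular values of a matrix. The symbols $\lesssim$ and $\asymp$ hide positive constants independent of $t$, and refer to large $t$.

A nonnegative sequence $x_k$ tends to $0$ **in density** if $\{k:x_k>\delta\}$ has natural density zero for every $\delta>0$. It tends to $\infty$ in density if $\{k:x_k\le M\}$ has density zero for every $M$. This notion is also called statistical convergence.

### 2.2 Problem setting and implicit bias

Let $f_i(\theta)=y_if(\theta;X_i)$ be the signed outputs on $n$ examples, and set
$$\mathcal L(\theta)=\frac1n\sum_i\ell(f_i(\theta)),\qquad \gamma(\theta)=\min_if_i(\theta),$$
where $\ell(u)=e^{-u}$ or $\ell(u)=\log(1+e^{-u})$.

In the **linear model**, $\theta=W$ and $f_i(W)=\langle A_i,W\rangle$ with $A_i=y_iX_i$. The max-margins $\gamma_{\rm F}$ and $\gamma_{\rm op}$ are the maxima of $\gamma(W)$ over the two unit balls. The data are separable if these are positive, and then the Frobenius maximizer $U_{\rm F}$ is unique.

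A **network of degree $q$**, for an integer $q\ge1$, is a model whose outputs $f_i$ are semialgebraic, positively $q$-homogeneous, and $C^1$ away from the origin. Examples are bias-free networks with linear, quadratic or squared-ReLU activations. A unit vector $u$ with $\gamma(u)>0$ is **stationary** for a norm $\|\cdot\|$ if
$$\|Z\|'=\langle Z,u\rangle\quad\text{for some } Z\in\operatorname{conv}\{\nabla f_i(u):f_i(u)=\gamma(u)\}.$$
This says that a multiple of $u$ is a KKT point of $\min\{\|\theta\|:\gamma(\theta)\ge1\}$. We write $\nu=1-1/q$. The linear model has $q=1$ and $\nu=0$.

### 2.3 Muon with a depth schedule

Fix $\varepsilon>0$, $\beta\in[0,1)$ and $\kappa\in[0,1]$. With $G_t=\nabla\mathcal L(\theta_t)$ and $M_{-1}=0$, the algorithm is
$$M_t=\beta M_{t-1}+(1-\beta)G_t,\qquad N_t=\kappa M_t+(1-\kappa)G_t,$$
$$D_t^{(l)}=\mathcal P_{K_t}\!\left(\frac{N_t^{(l)}}{\|N_t^{(l)}\|_{\rm F}+\varepsilon}\right),\qquad \theta_{t+1}=\theta_t-\eta_tD_t .$$

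**Assumption 1 (Polynomial).** The polynomial $p$ is odd and $a=p'(0)>1$. For some $B\ge1$, we have $0<p(s)\le B$ and $p(s)<as$ on $(0,B]$.

We call $p$ **orthogonalizing** if in addition $B=1$, $p$ is increasing on $[0,1]$, and $p(s)>s$ on $(0,1)$. The cubic $\frac32s-\frac12s^3$ is orthogonalizing. The quintic $3.4445s-4.7750s^3+2.0315s^5$ is not, but it satisfies Assumption 1 with $B=5/4$. Indeed, it maps $[0,5/4]$ into itself (Wu et al., 2026), and the other inequalities concern only the quadratic $p(s)/s$ in $s^2$.

**Assumption 2 (Schedule).** The depths $K_t$ are nondecreasing and tend to infinity. The stepsizes are positive, $S_t=\sum_{s<t}\eta_s\to\infty$, and $\eta_tS_t^{q-1}\to0$.

The *harmonic* stepsizes $\eta_t=\eta_0/(t+1)$ qualify for every $q$ and every $\eta_0>0$.

**Assumption 3 (Model).** Either the model is linear and the data are separable, or the model is a network of degree $q$ and the trajectory satisfies
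$$\liminf_t\|\theta_t\|_{\rm F}>0,\qquad \liminf_t\gamma(\theta_t)/\|\theta_t\|_{\rm F}^q>0 .$$

In the linear case nothing is assumed about the trajectory. For networks, Gronich and Vardi (2026) assume these two conditions together with convergence of the direction, which we do not need.

## 3 An Exact Criterion for the Implicit Bias

We first state the criterion for linear classification and derive the slowest admissible growth. We then outline the proof, which is written for all degrees $q$.

### 3.1 Frobenius and spectral selection

Define the **dwell sequence** of a schedule by
$$h_k=\sum_{t:\,K_t\le k}\eta_t\,a^{K_t-k}. \tag{1}$$
Equivalently, $h_k=h_{k-1}/a+w_k$, where $w_k$ is the total stepsize spent at depth $k$. The sequence does not involve the data, the loss, the momentum or the stabilizer.

**Theorem 1 (Exact depth criterion).** *Consider the linear model under Assumptions 1 and 2.*

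*(i) We have $W_t/\|W_t\|_{\rm F}\to U_{\rm F}$ for every separable dataset and every initialization if and only if $h_k\to\infty$ in density.*

*(ii) Let $p$ be orthogonalizing. We have $\gamma(W_t)/\|W_t\|_{\rm op}\to\gamma_{\rm op}$ for every separable dataset and every initialization if and only if $h_k\to0$ in density.*

*When either condition fails, the corresponding conclusion fails on a single $2\times2$ example.*

Convergence in density cannot be replaced by ordinary convergence. The spectral schedules constructed next can have $\limsup_k h_k=\infty$.

**Corollary 2 (Slowest growth).** *Under the hypotheses of Theorem 1, let $p$ be orthogonalizing.*

*(i) A schedule that attains the spectral margin on all separable data satisfies $K_t/\log S_t\to\infty$.*

*(ii) If $K_t/\log S_t\to\infty$, then rounding every positive $K_t$ down to a power of two gives a schedule that attains the spectral margin on all separable data.*

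For harmonic stepsizes the condition reads $K_t=\omega(\log\log t)$. For example, $K_t=\lceil\sqrt{\log(t+2)}\rceil$ has $h_k\asymp k$, so it selects the Frobenius direction on every separable dataset. Its rounded version is never deeper, yet it attains the spectral margin on every separable dataset.

To see why, note that depth $K$ orthogonalizes gradients down to size about $\varepsilon a^{-K}$. Below that size, Muon acts as gradient descent, and the weights grow only logarithmically in the time spent. Long waits therefore add little to the final direction. A large jump in depth starts a long run of accurate spectral steps, which adds a great deal. A smooth slow schedule never starts such a run.

**Table 1.** Implicit bias under depth schedules. Spectral entries require an orthogonalizing polynomial. Rows with an explicit growing $K_t$ use harmonic stepsizes.

| Schedule | Degree | Bias |
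|---|---|---|
| ***Wu et al. (2026)*** | | |
| Fixed $K$, small constant stepsize | linear | Frobenius |
| $\lceil2\log(t+2)/\log a\rceil$, cubic, small $\eta_0$, $\beta=0$ | linear | Spectral |
| ***This paper*** | | |
| $k^\nu h_k\to\infty$ in density (necessary and sufficient) | $q\ge1$ | Frobenius |
| $k^\nu h_k\to0$ in density (necessary and sufficient) | $q\ge1$ | Spectral |
| $\lceil c\log^\alpha(t+2)\rceil$, $\alpha<q$ | $q\ge1$ | Frobenius |
| $\lceil c\log^\alpha(t+2)\rceil$, $\alpha=q$ | $q\ge1$ | Neither is guaranteed |
| $\lceil c\log^\alpha(t+2)\rceil$, $\alpha>q$ | $q\ge1$ | Spectral |
| $\omega(\log\log t)$, rounded down to a power of two | $q\ge1$ | Spectral |

### 3.2 Proof Outline of Theorem 1

We measure training by the progress of the loss instead of by time. Define
$$m_t=-\log\mathcal L(\theta_t),\qquad \lambda_t=\frac{m_t-\nu\log m_t}{\log a},\qquad \Delta_t=\lambda_{t+1}-\lambda_t,\qquad z_t=a^{K_t-\lambda_t}.$$
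The gradient has size about $a^{-\lambda_t}$. Thus $\lambda_t$ is the depth needed to orthogonalize it, and $z_t$ compares the available depth with this need.

**Lemma 3 (Reduction to a scalar recursion).** *Under Assumptions 1–3, we have $\lambda_t\to\infty$ and $\Delta_t\to0$. There are $c,C>0$ such that, for large $t$,*
$$c\,\eta_t\lambda_t^\nu\min\{1,z_t\}\le\Delta_t\le C\,\eta_t\lambda_t^\nu\min\{1,z_t\}. \tag{2}$$
*For every $\delta>0$ there is $M$ such that, for large $t$,*
$$z_t\le1/M\ \Longrightarrow\ \langle G_t,D_t\rangle\ge(1-\delta)\|G_t\|_{\rm F}\|D_t\|_{\rm F}, \tag{3}$$
*and, if $p$ is orthogonalizing,*
$$z_t\ge M\ \Longrightarrow\ \langle G_t,D_t\rangle\ge(1-\delta)\|G_t\|_*\quad\text{and}\quad\|D_t\|_{\rm op}\le1. \tag{4}$$

Call a set $I$ of times **negligible** if $\sum_{t<T,\,t\in I}\Delta_t=o(\lambda_T)$, where we ignore a finite initial segment. Such a set may contain almost all iterations, provided it carries almost none of the progress. The next lemma is the core of the proof.

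**Lemma 4 (Where the progress is made).** *Suppose Assumption 2 holds, $\lambda_t\to\infty$, $\Delta_t\to0$, and (2) holds for large $t$. Put $H_k=k^\nu h_k$.*

*(i) If $H_k\to0$ in density, then $\{t:z_t\le M\}$ is negligible for every $M$.*

*(ii) If $H_k\to\infty$ in density, then $\{t:z_t\ge1/M\}$ is negligible for every $M$.*

*(iii) If $H_k\not\to\infty$ in density, then some set $\{t:z_t\ge1/M\}$ is not negligible.*

*(iv) If $H_k\not\to0$ in density, there is $c_*$, depending only on $a$, $q$ and the schedule, with the following property. Whenever $c\ge c_*$ in (2), some set $\{t:z_t\le M\}$ is not negligible.*

For necessity, we need data on which the two kinds of steps cannot cancel.

**Lemma 5 (A test example).** *Under Assumptions 1 and 2, there is an integer $j\ge1$, depending only on $p$, with the following properties. Take $n=1$, $y=1$, $X=R\operatorname{diag}(1,a^{-j})$ with $R>0$, $f(W;X)=\langle X,W\rangle^q$, and $W_0=\mathrm I$. Then $W_t$ is diagonal and Assumption 3 holds.*

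*(i) For $R\ge1$, the bound (2) holds with $c=c_0R$, where $c_0>0$ does not depend on $R$.*

*(ii) If $W_{t,11}/W_{t,22}\to a^j$, then every set $\{t:z_t\ge1/M\}$ is negligible.*

*(iii) If $p$ is orthogonalizing and $W_{t,11}/W_{t,22}\to1$, then every set $\{t:z_t\le M\}$ is negligible.*

**Proof sketch of Theorem 1.** The length of each step is comparable to its progress $\Delta_t$, so negligible steps do not affect the limiting direction. By Lemmas 3 and 4, the conditions on $h_k$ make all other steps nearly steepest in the relevant norm. The usual margin estimate for steepest descent then applies. Conversely, if a condition fails, Lemmas 4 and 5 show that the diagonal ratio of the test example misses its target. Appendix A contains the full proofs.

## 4 Logarithmic Schedules and Homogeneous Networks

Logarithmic schedules with harmonic stepsizes have $h_k$ converging to a positive constant. They satisfy neither condition of Theorem 1. In this section we show that their success depends on the size of the margin, and that it does not extend to networks of higher degree.

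### 4.1 The sharp constant in linear classification

**Proposition 6 (Threshold for a given margin).** *Consider the linear model under Assumptions 1–3, with $p$ orthogonalizing.*

*(i) If $\liminf_t (K_t\log a)/S_t\ge\gamma_{\rm op}$, then $\gamma(W_t)/\|W_t\|_{\rm op}\to\gamma_{\rm op}$.*

*(ii) Suppose $K_t\log a=\mu S_t+O(1)$ with $\mu>0$. For every $g>\mu$, this convergence fails on a single example with $\gamma_{\rm op}=g$.*

For $K_t=\lceil c\log(t+2)\rceil$ and harmonic stepsizes, the sharp condition is therefore
$$c\log a\ge\eta_0\gamma_{\rm op}.$$
Wu et al. (2026) take $c\log a=2$ and $\eta_0\max_i\|A_i\|_*\le1$. Since $\gamma_{\rm op}\le\max_i\|A_i\|_*$, their choice meets this condition. Part (ii) shows that some restriction on $\eta_0$ is unavoidable there.

**Remark 7.** Small depth has a cost in speed. For orthogonalizing $p$, the spectral margin gap on the linear test example is $\Omega(1/(K_T+\log S_T))$ under every schedule satisfying Assumption 2 (Appendix B.1). In particular, the $O(1/\log T)$ rate of Wu et al. (2026) is tight for their schedule.

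### 4.2 Homogeneous networks

In a network of degree $q$, a step of given length changes the outputs by an amount of order $m_t^\nu$. The loss therefore catches up with the depth faster, and the criterion gains a factor $k^\nu$.

**Theorem 8 (Exact criterion for networks).** *Fix $q\ge1$ and suppose Assumptions 1 and 2 hold. Consider all networks of degree $q$, datasets and initializations for which Assumption 3 holds.*

*(i) Every limit point of $\theta_t/\|\theta_t\|_{\rm F}$ is stationary for $\|\cdot\|_{\rm F}$ in all these instances if and only if $k^{1-1/q}h_k\to\infty$ in density.*

*(ii) Let $p$ be orthogonalizing. Every limit point of $\theta_t/\|\theta_t\|_{\rm op}$ is stationary for $\|\cdot\|_{\rm op}$ in all these instances if and only if $k^{1-1/q}h_k\to0$ in density.*

**Corollary 9 (Smooth and rounded schedules).** *Use harmonic stepsizes and $K_t=\lceil c\log^\alpha(t+2)\rceil$ with $c,\alpha>0$. The condition in Theorem 8(i) holds exactly when $\alpha<q$. The condition in Theorem 8(ii) holds exactly when $\alpha>q$. After rounding $K_t$ down to a power of two, the condition in Theorem 8(ii) holds for all $\alpha$ and $q$.*

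Thus the logarithmic schedule that restores the spectral bias in linear classification gives the Frobenius bias already on two-layer linear networks. Increasing its constant does not help, whereas rounding it down does. The proofs are in Appendix B.

## 5 Related Work

### 5.1 Implicit bias of optimization

Margin maximization is known for gradient descent and steepest descent on linear models (Soudry et al., 2018; Gunasekar et al., 2018). Its KKT analogue holds for homogeneous networks (Lyu and Li, 2020; Tsilivis et al., 2025). Fan et al. (2025) treat exactly orthogonalized Muon on linear models. Gronich and Vardi (2026) treat its continuous-time version on smooth homogeneous networks, assuming directional convergence.

We borrow from these works the comparison of progress with step length, and the fact that momentum tracks the gradient under vanishing stepsizes. Our downcrossing argument for networks follows the stochastic approximation literature (Benaïm et al., 2005; Davis et al., 2020).

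### 5.2 Stabilization and finite orthogonalization

The closest work is Wu et al. (2026), which gives sufficient conditions for the two biases in the linear model. Their recovery results use exponential loss and no momentum. Fan and Szepesvári (2026) analyze the change of geometry in Adam with a fixed stabilizer.

Wang et al. (2026) study smoothed sign descent with stabilizer $\varepsilon_0e^{-\mu S_t}$. For $\mu$ below the $\ell_\infty$ max-margin, they identify the limit as the minimizer of a barrier function. Because $\varepsilon a^{-K_t}$ acts as an effective stabilizer, the threshold in Proposition 6 is the counterpart of theirs. Their theorem concerns this one family of schedules, all of which would have dwell sequences of constant order. To our knowledge, no necessary and sufficient condition over arbitrary monotone schedules was known for either algorithm.

## 6 Conclusion

The dwell sequence determines when a growing Newton–Schulz depth guarantees the Frobenius bias and when it guarantees the spectral bias. The spectral bias is not monotone in the depth, and rare large increases can succeed where a deeper, smooth schedule fails. Our results are asymptotic and full-batch. They do not cover ReLU networks or spectral recovery with the quintic, and they do not identify the limit when neither condition holds.

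## Contents of the Appendix

- Appendix A proves an auxiliary lemma, Lemmas 3–5, Theorem 1 and Corollary 2.
- Appendix B proves the results of Section 4.

## A Proof of Section 3

In this appendix, $\|\cdot\|$ is the Frobenius norm unless stated otherwise.

### A.1 Auxiliary lemma

**Lemma 10 (Polynomial iterates).** *Under Assumption 1, there are $c_p,C_p>0$ such that the following hold for all $K\ge0$ and $s\in[0,1]$, with $\zeta=a^Ks$.*

*(a) $\zeta(1-C_p\zeta^2)\le p^{\circ K}(s)\le\zeta$ and $|(p^{\circ K})'(s)|\le a^Ke^{C_p\zeta^2}$.*

*(b) $c_p\min\{1,\zeta\}\le p^{\circ K}(s)\le B$.*

*(c) If $p$ is orthogonalizing, then $p^{\circ K}(s)\to1$ as $\zeta\to\infty$, uniformly in $K$ and $s$.*

**Proof.** By oddness, there is $C$ with $p(u)\ge au(1-Cu^2)$ and $|p'(u)|\le ae^{Cu^2}$ on $[0,B]$. The orbit $u_i=p^{\circ i}(s)$ stays in $[0,B]$ and satisfies $u_i\le a^is$. Hence $\sum_{i<K}u_i^2\le\zeta^2/(a^2-1)$. Multiplying the one-step bounds gives (a), using $\prod_i(1-x_i)\ge1-\sum_ix_i$ for $x_i\in[0,1]$.

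Choose $\delta\in(0,1)$ such that $C_p\delta^2\le1/2$ and $p(u)\ge u$ on $[0,\delta]$. Put $c_p=\min\{\delta/(2a),\min_{[\delta,B]}p\}$. Then $p$ maps $[c_p,B]$ into itself.

If $\zeta\le\delta$, part (a) gives $u_K\ge\zeta/2$. Otherwise, let $i=0$ if $s>\delta$, and let $i$ be the largest index with $a^is\le\delta$ if $s\le\delta$. In both cases $i\le K$ and $u_i\ge\delta/(2a)$, so $u_K\ge c_p$. This proves (b).

Since $a^is\le1$, we have $K-i\ge\log_a\zeta$. For orthogonalizing $p$, it follows that $1\ge u_K\ge p^{\circ(K-i)}(c_p)\to1$. ∎

### A.2 Proof of Lemma 3

Put $Q_t=\frac1n\sum_i|\ell'(f_i(\theta_t))|$ and $\rho_t=\|\theta_t\|^{q-1}$, with $\rho_t=1$ in the linear case. The updates $D_t$ are bounded, so $\|\theta_t\|\lesssim S_t$ and $\eta_t\rho_t\to0$.

*Gradient size and momentum.* We have
$$\|G_t\|\asymp Q_t\rho_t .$$
The upper bound follows from homogeneity. For the lower bound, pair $-G_t$ with a separator in the linear case. For networks, Euler's identity gives $\langle-G_t,\theta_t\rangle\ge qQ_t\gamma(\theta_t)$, and Assumption 3 applies.

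On the segment from $\theta_t$ to $\theta_{t+1}$, each $f_i$ changes by $O(\eta_t\rho_t)=o(1)$. Since $|\ell''|\le|\ell'|$, each $\ell'(f_i)$ changes by a factor $1+o(1)$. Each $\nabla f_i$ is constant in the linear case. For networks it changes by $o(\rho_t)$, because $\eta_t=o(\|\theta_t\|)$ and $\nabla f_i$ is homogeneous and uniformly continuous near the unit sphere. Thus, uniformly on the segment,
$$\nabla\mathcal L=G_t+o(\|G_t\|). \tag{5}$$

Now $M_t-G_t=\beta(M_{t-1}-G_{t-1})+\beta(G_{t-1}-G_t)$. By (5), the ratio $\xi_t=\|M_t-G_t\|/\|G_t\|$ satisfies $\xi_t\le(\beta+o(1))\xi_{t-1}+o(1)$. Hence $\xi_t\to0$, and
$$N_t=G_t+o(\|G_t\|). \tag{6}$$

*Descent.* Put $\zeta_t=a^{K_t}\|N_t\|/(\|N_t\|+\varepsilon)$. A singular value $\sigma$ of block $l$ is normalized to $s=\sigma/(\|N_t^{(l)}\|+\varepsilon)$, which satisfies
$$\frac{\sigma}{\|N_t\|}\,\zeta_t\le a^{K_t}s\le\zeta_t. \tag{7}$$
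The largest singular value over all blocks is $\gtrsim\|N_t\|$. Lemma 10 and (6) therefore give
$$\|D_t\|\asymp\min\{1,\zeta_t\},\qquad\langle G_t,D_t\rangle\asymp\|G_t\|\|D_t\|.$$
Integrating (5) along the segment yields
$$\mathcal L(\theta_{t+1})=\mathcal L(\theta_t)-(1+o(1))\,\eta_t\langle G_t,D_t\rangle .$$

The loss is thus eventually decreasing. If its limit were positive, then $Q_t$, $\|G_t\|$ and $\|D_t\|$ would be bounded below. The loss would then decrease by $\gtrsim\eta_t$ at each step, contradicting $S_t\to\infty$. Hence $\mathcal L(\theta_t)\to0$ and all outputs diverge. For both losses it follows that
$$Q_t/\mathcal L(\theta_t)\to1,\qquad m_t=\gamma(\theta_t)+O(1).$$
Since $\eta_t\langle G_t,D_t\rangle/\mathcal L(\theta_t)\lesssim\eta_t\rho_t\to0$, taking logarithms gives
$$m_{t+1}-m_t=(1+o(1))\,\frac{\eta_t\langle G_t,D_t\rangle}{\mathcal L(\theta_t)}\asymp\rho_t\|\theta_{t+1}-\theta_t\|\to0. \tag{8}$$

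*The recursion.* We have $m_t\asymp\|\theta_t\|^q$. For networks this follows from Assumption 3. In the linear case, summing (8) gives $\|W_t\|\lesssim m_t$, and the reverse bound is immediate. Consequently,
$$\rho_t\asymp m_t^\nu\asymp\lambda_t^\nu,\qquad\|G_t\|\asymp m_t^\nu e^{-m_t}=a^{-\lambda_t}\to0,\qquad\zeta_t\asymp z_t.$$
Also $\Delta_t=(1+o(1))(m_{t+1}-m_t)/\log a$. Thus (8) gives (2).

*Alignment.* By Lemma 10(a), (7) and $\|N_t\|\to0$, each singular value $\sigma$ is mapped to
$$(a^{K_t}\sigma/\varepsilon)\bigl(1+O(z_t^2)+o(1)\bigr).$$
Together with (6), this proves (3).

Now let $p$ be orthogonalizing, so that $\|D_t\|_{\rm op}\le1$, and fix $\delta'>0$. If $z_t$ is large enough, (7) and Lemma 10(c) show that every $\sigma\ge\delta'\|N_t\|$ is mapped into $[1-\delta',1]$. The other singular values sum to $O(\delta')\|N_t\|_*$. Therefore $\langle N_t,D_t\rangle\ge(1-O(\delta'))\|N_t\|_*$, and (6) gives (4). ∎

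### A.3 Proof of Lemma 4

Discard finitely many steps, so that (2), $\lambda_t\ge2$ and $0<\Delta_t\le1$ always hold. This changes $H_k$ by $o(1)$.

Let $\mathcal T_k=\{t:k\le\lambda_t<k+1\}$. The sum of $\Delta_t$ over $\mathcal T_k$ is $1+o(1)$. Hence a set that avoids $\mathcal T_k$ for a density-one set of $k$ is negligible. A set that contains $\mathcal T_k$ for a set of $k$ of positive upper density is not negligible.

**Part (i).** Fix an integer $b\ge1$. If $t\in\mathcal T_k$ and $z_t\le a^b$, then $K_t\le k+b$. By (2), the total progress of these steps is at most
$$C(k+1)^\nu\sum_{t:\,K_t\le k+b}\eta_ta^{K_t-k}\le Ca^bH_{k+b}.$$
It is also at most $2$. A bounded sequence tending to zero in density has Cesàro means tending to zero, which proves (i).

**Two estimates.** Split $H_k=H_k^++H_k^-$, where $H_k^+$ collects the steps with $z_t\ge1$ and $H_k^-$ those with $z_t<1$.

A step with $z_t\ge1$ and $K_t\le N$ has $\lambda_t\le N$ and
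$$\eta_t\le\frac{\Delta_t}{c\lambda_t^\nu}\le\frac2c\int_{\lambda_t}^{\lambda_{t+1}}u^{-\nu}\,du.$$
The stepsizes of all such steps therefore sum to at most $4qN^{1/q}/c$. Summing the geometric weights in (1), we obtain
$$\sum_{k\le N}H_k^+\le\frac{C_0N}{c},\qquad C_0=\frac{4qa}{a-1}. \tag{9}$$

Next, let $\Psi(\lambda)=\int_1^\lambda a^uu^{-\nu}du$. Then $\Psi(\lambda)\asymp a^\lambda\lambda^{-\nu}$ for $\lambda\ge2$, and (2) gives
$$\Psi(\lambda_{t+1})-\Psi(\lambda_t)\asymp\eta_t\,a^{\min\{\lambda_t,K_t\}}. \tag{10}$$
Let $\tau_k$ be the first time with $K_t>k$. By monotonicity, $t<\tau_k$ exactly when $K_t\le k$. Summing (10) over these times gives
$$a^kk^{-\nu}H_k^-\lesssim\Psi(\lambda_{\tau_k})\lesssim1+a^kk^{-\nu}H_k.$$
Compare this with $\Psi(k+b)\asymp a^{k+b}k^{-\nu}$. We find a constant $C_1$ such that, for each integer $b$ and all sufficiently large $k$,
$$H_k^-\ge C_1a^{b+1}\ \Longrightarrow\ \lambda_{\tau_k}\ge k+b+1\ \Longrightarrow\ z_t\le a^{-b}\text{ on }\mathcal T_{k+b}, \tag{11}$$
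$$H_k\le a^b/C_1\ \Longrightarrow\ \lambda_{\tau_k}\le k+b\ \Longrightarrow\ z_t\ge a^{-b}\text{ on }\mathcal T_{k+b}. \tag{12}$$
For the last implications, note that $\lambda_t$ is strictly increasing. In (11), all of $\mathcal T_{k+b}$ precedes $\tau_k$, so $K_t\le k$ there. In (12), none of it does, so $K_t\ge k+1$ there.

**Part (ii).** By (9), the set $\{k:H_k^+>M\}$ has upper density at most $C_0/(cM)$ for every $M$. Since $H_k\to\infty$ in density, it follows that $H_k^-\to\infty$ in density. For every $b$, (11) then applies to a density-one set of $k$. Hence $\{t:z_t>a^{-b}\}$ is negligible.

**Part (iii).** For some $M'$, the set $\{k:H_k\le M'\}$ has positive upper density. Choose $b$ with $a^b\ge C_1M'$ and apply (12).

**Part (iv).** Choose $\delta>0$, depending only on $a$, $q$ and the schedule, such that $\{k:H_k\ge3\delta\}$ has upper density at least $2\delta$. After the initial steps are discarded, the same holds for $\{k:H_k\ge2\delta\}$.

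Let $c_*=C_0/\delta^2$. If $c\ge c_*$, then (9) shows that $\{k:H_k^+>\delta\}$ has upper density at most $\delta$. Hence $\{k:H_k^-\ge\delta\}$ has upper density at least $\delta$. Choose an integer $b$, possibly negative, with $C_1a^{b+1}\le\delta$. By (11), the set $\{t:z_t\le a^{-b}\}$ is not negligible. ∎

### A.4 Proof of Lemma 5

Choose $j\ge1$ with $a^jc_p\ge2B$. By induction, $G_t$ and $N_t$ are negative multiples of $X$, and
$$W_{t+1}=W_t+\eta_t\operatorname{diag}(x_t,y_t),\qquad x_t=p^{\circ K_t}(s_t),\quad y_t=p^{\circ K_t}(a^{-j}s_t),$$
where $s_t\in(0,1)$ is the larger normalized singular value. The diagonal entries of $W_t$ are at least one, and $\langle X,W_t\rangle\ge Ra^{-j}\|W_t\|$. So Assumption 3 holds.

Direct differentiation and (6) give
$$-G_t/\mathcal L(W_t)=(1+o(1))\,qm_t^\nu X,\qquad a^{K_t}s_t=(1+o(1))\,qRz_t/\varepsilon.$$
In particular, $s_t\to0$ and $x_t\asymp y_t\asymp\min\{1,z_t\}$.

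**Part (i).** For $R\ge1$ and large $t$, Lemma 10(b) gives $x_t\ge\frac{c_p}2\min\{1,1/\varepsilon\}\min\{1,z_t\}$. By (8),
$$m_{t+1}-m_t\ge(1+o(1))\,qR\,\eta_tm_t^\nu x_t.$$
Since $m_t\sim\lambda_t\log a$, this proves (i).

**Two observations.** First, (2) gives $\eta_ty_t\asymp\Delta_t\lambda_t^{-\nu}$. Hence $W_{T,22}\asymp\lambda_T^{1-\nu}$. Every non-negligible set $I$ therefore satisfies
$$\limsup_T\frac1{W_{T,22}}\sum_{t<T,\,t\in I}\eta_ty_t>0. \tag{13}$$

Second, along any set of times on which $z_t$ is bounded,
$$x_t=(1+o(1))\,p^{\circ j}(y_t). \tag{14}$$
Indeed, $p^{\circ j}(y_t)=p^{\circ K_t}(s_t')$, where $s_t'=p^{\circ j}(a^{-j}s_t)=s_t-O(s_t^3)$ and $s_t'\le s_t$. The derivative bound in Lemma 10(a) gives $|x_t-p^{\circ j}(y_t)|\lesssim a^{K_t}s_t^3=o(x_t)$.

**Part (ii).** If $a^{K_t-j}s_t\ge1$, then $y_t\ge c_p$, so $x_t\le B\le a^jy_t/2$. At all other times $z_t$ is bounded, so (14) applies. Moreover, $p^{\circ j}(y)<a^jy$ on $(0,B]$, with a uniform gap when $y$ is bounded below.

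Thus $x_t\le(1+o(1))a^jy_t$ at all times. For each $M$ there is also $c_M>0$ such that $x_t\le(1-c_M)a^jy_t$ at all large times with $z_t\ge1/M$. If that set of times is not negligible, (13) gives $\liminf_T W_{T,11}/W_{T,22}<a^j$.

**Part (iii).** Since $p$ is increasing, $x_t\ge y_t$ at all times. Suppose $z_t\le M$ and $t$ is large. There is a fixed $i$, depending on $M$, with $a^{K_t-i-j}s_t\le1/2$. Also $K_t\ge i$, so $y_t\le p^{\circ i}(1/2)<1$.

On $(0,p^{\circ i}(1/2)]$, the ratio $p^{\circ j}(y)/y$ is bounded below by a constant greater than one. By (14), $x_t\ge(1+c_M)y_t$ at these times, for some $c_M>0$. If $\{t:z_t\le M\}$ is not negligible, (13) gives $\limsup_T W_{T,11}/W_{T,22}>1$. ∎

### A.5 Proof of Theorem 1

In this subsection, $\|\cdot\|$ is the norm in the part being proved, and $\gamma_\star$ is its max-margin.

*Sufficiency.* Fix $\delta\in(0,1/2)$. By Lemma 3 and Lemma 4(i)–(ii),
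$$\langle G_t,D_t\rangle\ge(1-\delta)\|G_t\|'\|D_t\|\quad\text{outside a negligible set of times.} \tag{15}$$
Pairing $-G_t$ with a max-margin separator gives $\|G_t\|'\ge\gamma_\star Q_t$. By (8), every late step outside the negligible set satisfies
$$m_{t+1}-m_t\ge(1-2\delta)\gamma_\star\|W_{t+1}-W_t\|.$$
Again by (8), the remaining steps before time $T$ have total length $o(m_T)$. Hence
$$\|W_T\|\le\frac{m_T}{(1-2\delta)\gamma_\star}+o(m_T).$$
Since $\gamma(W_T)=m_T+O(1)$ and $\delta$ is arbitrary, $\gamma(W_T)/\|W_T\|\to\gamma_\star$. In the Frobenius case, compactness and uniqueness of $U_{\rm F}$ give convergence of the direction.

*Necessity.* Use the test example with $q=1$. Its Frobenius max-margin direction has diagonal ratio $a^j$. If $h_k\not\to\infty$ in density, Lemma 4(iii) and Lemma 5(ii) exclude convergence to this ratio.

Since $X$ has full rank, the unique spectral max-margin direction is $\mathrm I$. If $h_k\not\to0$ in density, choose $R\ge1$ with $c_0R\ge c_*$. Lemma 4(iv) and Lemma 5(iii) then exclude convergence of the ratio to one. ∎

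### A.6 Proof of Corollary 2

**Part (i).** Suppose $K_t/\log S_t\not\to\infty$. Then for some $\delta\in(0,1)$ there are infinitely many $t$ with $S_t\ge a^{2\delta K_t}$. For such a large $t$, put $k=K_t$. Some depth $i\le k$ has
$$w_i\ge S_t/(k+1)\ge a^{\delta k}.$$
Then $h_l\ge w_ia^{i-l}\ge1$ for $i\le l\le i+\delta k$. These are at least $\delta k$ integers in $[0,2k]$. Hence $h_k\not\to0$ in density, and Theorem 1(ii) applies.

**Part (ii).** We show that the rounded schedule has $k^\nu h_k\to0$ in density for every $\nu\in[0,1)$. Fix $\delta>0$, and let $t$ be the last time with $K_t<2^{i+1}$. By hypothesis, $S_{t+1}\le a^{\delta2^i}$ for large $i$.

For $(1+2\delta)2^i\le k<2^{i+1}$, the steps contributing to $h_k$ occur no later than $t$ and have rounded depth at most $2^i$. Thus
$$k^\nu h_k\le2^{i+1}S_{t+1}a^{2^i-k}\le2^{i+1}a^{-\delta2^i}\to0.$$
The remaining $k$ have upper density at most $4\delta$, and $\delta$ is arbitrary. ∎

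## B Proof of Section 4

### B.1 Proof of Proposition 6 and Remark 7

Here $m_t=\lambda_t\log a$. Fix $\delta>0$. By (4), (8) and $\|G_t\|_*\ge\gamma_{\rm op}Q_t$, there is $M$ such that, for large $t$,
$$z_t\ge M\ \Longrightarrow\ m_{t+1}-m_t\ge(1-\delta)\gamma_{\rm op}\eta_t. \tag{16}$$

**Part (i).** At a large time with $z_t<M$,
$$m_{t+1}\ge m_t>K_t\log a-\log M\ge(1-\delta)\gamma_{\rm op}S_{t+1}-O(1).$$
Apply this at the last such time before $T$, if there is one, and apply (16) afterwards. We get $m_T\ge(1-\delta)\gamma_{\rm op}S_T-O(1)$. Since $\|W_T\|_{\rm op}\le\|W_0\|_{\rm op}+S_T$, the claim follows.

**Part (ii).** Take the test example with $R(1+a^{-j})=g$, so that $\gamma_{\rm op}=g$. The numbers $w_k$ are bounded, and hence so is $h_k$. By (12), $\lambda_t\le K_t+O(1)$. This has two consequences:
$$m_T\le\mu S_T+O(1),\qquad \Delta_t\asymp\eta_t.$$

Suppose the spectral margin were attained. By Lemma 5(iii), the steps with $z_t\le M$ would have total stepsize $o(\lambda_T)=o(S_T)$. Then (16) would give $m_T\ge(1-\delta)gS_T-o(S_T)$. This is impossible when $(1-\delta)g>\mu$. ∎

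**Remark 7.** On the test example, the margin gap equals $Ra^{-j}(W_{T,11}-W_{T,22})/W_{T,11}$. The difference in the numerator is at least $\eta_0(x_0-y_0)>0$, and $W_{T,11}\asymp\lambda_T$. Summing (10) gives $a^{\lambda_T}\lesssim S_Ta^{K_T}$, so $\lambda_T\le K_T+\log_aS_T+O(1)$. ∎

### B.2 Proof of Theorem 8

*Necessity.* On the test example, all limit directions have $\langle X,u\rangle>0$. Among such directions, the only stationary one is $X/\|X\|_{\rm F}$ for the Frobenius norm and $\mathrm I$ for the spectral norm. The necessity argument of Appendix A.5 therefore applies with $H_k$ in place of $h_k$.

*Sufficiency.* Let $\|\cdot\|$ be the relevant norm. As before, Lemmas 3 and 4 give (15) for every $\delta>0$. Define
$$u_t=\frac{\theta_t}{\|\theta_t\|},\qquad\omega_t=\log m_t,\qquad\varphi_t=\omega_t-q\log\|\theta_t\|.$$
Then $\varphi_t=\log\gamma(u_t)+o(1)$ is bounded. By (8),
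$$|\varphi_{t+1}-\varphi_t|+\|u_{t+1}-u_t\|\lesssim\frac{\|\theta_{t+1}-\theta_t\|}{\|\theta_t\|}\asymp\omega_{t+1}-\omega_t\to0. \tag{17}$$

**Step 1: there are finitely many stationary margins.** The set of stationary unit vectors is semialgebraic. It is therefore a finite union of connected smooth manifolds (Bochnak et al., 1998, Section 2.9).

Let $u(s)$ be a smooth curve in one of them. The function $\gamma(u(s))$ is locally Lipschitz. Where it is differentiable, its derivative equals $\langle\nabla f_i(u(s)),u'(s)\rangle$ for every active $i$. Hence it equals $\langle Z,u'(s)\rangle$, where $Z$ certifies stationarity of $u(s)$.

The function $r\mapsto\langle Z,u(r)\rangle$ is maximal at $r=s$, so this derivative is zero. Thus $\gamma$ is constant on each manifold. Passing to limits in the convex weights also shows that the stationary set is closed in $\{\gamma>0\}$.

**Step 2: the margin increases away from stationary points.** Put
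$$\chi_t=\frac{\|\theta_t\|\,\|G_t\|'}{q\,m_t\,\mathcal L(\theta_t)}.$$
Suppose $u_t\to u$ along a subsequence. Along a further subsequence, the weights $|\ell'(f_i(\theta_t))|/(nQ_t)$ converge. Since $\|\theta_t\|\to\infty$, their limit is supported on the indices active at $u$. Hence
$$-\frac{G_t}{Q_t\|\theta_t\|^{q-1}}\to Z\in\operatorname{conv}\{\nabla f_i(u):f_i(u)=\gamma(u)\}.$$
Euler's identity gives $\langle Z,u\rangle=q\gamma(u)$, so $\chi_t\to\|Z\|'/\langle Z,u\rangle$. This limit exceeds one unless $u$ is stationary.

Let $\mathcal C$ be a compact set of nonstationary unit vectors with $\gamma>0$. By compactness, there is $\chi>1$ such that $\chi_t\ge\chi$ for all large $t$ with $u_t\in\mathcal C$. Choose $\delta$ with $(1-2\delta)\chi>1$. If $u_t\in\mathcal C$ and the inequality in (15) holds at a large time $t$, then (8) gives
$$\omega_{t+1}-\omega_t\ge(1-2\delta)\chi\,q\,\frac{\|\theta_{t+1}-\theta_t\|}{\|\theta_t\|}\ge(1-2\delta)\chi\,q\log\frac{\|\theta_{t+1}\|}{\|\theta_t\|}.$$
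Therefore $\varphi_{t+1}-\varphi_t\ge c_{\mathcal C}(\omega_{t+1}-\omega_t)$, with $c_{\mathcal C}=1-1/((1-2\delta)\chi)>0$.

Consider a window $[t_1,t_2]$ with $\omega_{t_2}-\omega_{t_1}\le2$. The negligible steps in it increase $\omega$ by at most $o(m_{t_2})/m_{t_1}=o(1)$ as $t_1\to\infty$. By (17), if $u_t\in\mathcal C$ throughout the window, then
$$\varphi_{t_2}-\varphi_{t_1}\ge c_{\mathcal C}(\omega_{t_2}-\omega_{t_1})-o(1), \tag{18}$$
uniformly over such windows.

**Step 3: $\varphi_t$ converges.** Suppose it does not. By Step 1, we can choose $v$ and $d>0$ with
$$\liminf_t\varphi_t<v<v+d<\limsup_t\varphi_t$$
such that the compact set $\mathcal C=\{u:\|u\|=1,\ e^{v-d}\le\gamma(u)\le e^{v+2d}\}$ contains no stationary point.

There are arbitrarily late time intervals on which $\varphi_t$ passes from at least $v+d$ to at most $v$, staying strictly between these values at the interior times. By (17), $u_t\in\mathcal C$ throughout every sufficiently late such interval.

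Cut the interval into windows of $\omega$-length between $1$ and $2$, followed by one shorter window. By (18), $\varphi$ increases over each full window and decreases by at most $o(1)$ over the last. This contradicts a total decrease of at least $d$.

**Step 4: all limit points are stationary.** Suppose a limit point $u$ is not stationary. By Assumption 3 and Step 1, some closed ball $\mathcal C$ around $u$ in the unit sphere has $\gamma>0$ and contains no stationary point.

By (17), each late visit to the ball of half the radius starts a window that stays in $\mathcal C$ and has $\omega$-length in $[d',2]$, for a fixed $d'>0$. By (18), $\varphi$ increases by at least $c_{\mathcal C}d'/2$ over each of these arbitrarily late windows. This contradicts Step 3. ∎

### B.3 Proof of Corollary 9

We have $K_t=k$ exactly when $((k-1)/c)^{1/\alpha}<\log(t+2)\le(k/c)^{1/\alpha}$. Comparing the harmonic sum with an integral gives
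$$w_k=\eta_0\Bigl[(k/c)^{1/\alpha}-((k-1)/c)^{1/\alpha}\Bigr]+O\bigl(e^{-((k-1)/c)^{1/\alpha}}\bigr)\asymp k^{1/\alpha-1}.$$
The weights in (1) are geometric, so $h_k\asymp k^{1/\alpha-1}$ and
$$k^{1-1/q}h_k\asymp k^{1/\alpha-1/q}.$$
This proves the first two claims. Finally, $K_t/\log S_t\to\infty$, so the last claim follows from the argument for part (ii) in Appendix A.6. ∎
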